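# Limit Points of Population–Based Incremental Learning with an Error–Dependent Learning Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— Population–based incremental learning (PBIL) moves a vector of bit probabilities towards the best of $\lambda$ samples. Höhfeld and Rudolph described the ideal case: the global solution should be the only possible limit of this vector. With a constant learning rate, however, every point of the search space is a possible limit.**

We let the learning rate of each component be a fixed function of its current error, and prove that the ideal case can then be attained. There is one such function for which PBIL, started at the uniform distribution, converges with probability one to the global solution for every $\lambda\ge2$, every dimension $\ell$ and every objective with a unique minimum. This function is artificial, relies on exact arithmetic and gives no useful time bound.

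Some irregularity is necessary. For objectives with a unique minimum on every subcube, and rates that obey power laws at both ends of the unit interval, the largest Hamming radius within which the limit can be guaranteed optimal in all dimensions is exactly $\lambda-1$. Finally, for the logistic rate we prove convergence with probability one on all strictly monotone functions and determine the exact exponent of the optimization time.

## I. Introduction

Soon after PBIL was introduced [1], Höhfeld and Rudolph [12] asked to which points it can converge. They distinguished three possibilities: arbitrary points, only local solutions, or only the global solution. They also stated that PBIL converges with probability one to the optimum of a linear function. That statement fails, because the probabilities can freeze at wrong values; see [10] and the survey [13]. Later work showed that constant rates lead to some corner of the hypercube [3], and that the stable fixed points of a deterministic approximation are the local solutions [9].

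The known remedies are of two kinds. Slowing down the approach to the boundary prevents wrong limits in bandit problems [14; 16; 18], where each alternative can be tried directly. Global convergence on combinatorial spaces is usually obtained by storing the best solution found so far [11; 19]. Decentralized rules that favour global optima exist in game theory [15], but their players observe numerical payoffs. A component of PBIL sees neither function values nor other components. It sees only its own bit of the winning sample.

Here we keep this restriction and let the learning rate depend on the component's error. Theorem 1 describes the possible limits for rates with power–law behaviour at the endpoints, and shows that such rates cannot guarantee optimality beyond Hamming distance $\lambda-1$ in all dimensions. Theorem 2, the main result, constructs an irregular rate that converges from the standard initial vector to the global solution whenever that solution is unique. To our knowledge no such guarantee was known for a rule with this information, even if every component is given a clock and unlimited private memory.

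Theorem 3 shows that certainty need not be slow on linear, or more generally strictly monotone, functions. For the logistic rate all of them have the same runtime exponent, which tends to 1 with the step size. By comparison, the compact genetic algorithm has a gap of order $\ell/\log\ell$ between linear functions [21]. Quasi–linear bounds for related algorithms were proved for particular functions in [4; 6], and the case of general linear functions is left open in [4].

## II. Incremental Learning with an Error–Dependent Rate

Let $f:\mathbb B^\ell\to\mathbb R$ be minimized, where $\mathbb B=\{0,1\}$, and let $\lambda\ge2$. In generation $t$ we draw $\lambda$ independent copies of a trial vector $s$ whose bits are independent with $\mathsf P\{s_i=1\}=p_i^{(t)}$. The winner $b^{(t)}$ is the first trial vector with the least function value. A *rate* is a continuous function $\alpha:(0,1)\to(0,1)$. Starting from $p_i^{(0)}=1/2$, we update

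$$p_i^{(t+1)}=p_i^{(t)}+\alpha\big(|b_i^{(t)}-p_i^{(t)}|\big)\,\big(b_i^{(t)}-p_i^{(t)}\big). \tag{1}$$

Constant $\alpha$ gives the rule analysed in [12]. Rule (1) is a locally updating algorithm in the sense of [7]. Nonlinear reinforcement of this kind is classical for learning automata [17].

The difficulty with constant $\alpha$ is already visible for $\ell=1$ and $f(x)=x$. With probability $\prod_{t\ge0}(1-(1-\alpha)^t/2)^\lambda>0$ every trial bit ever drawn equals 1, and then $p^{(t)}\to1$. The expectations $\mathsf E[p^{(t)}]$ do decrease strictly, as shown in [12], but their limit is positive.

We call $x\in\mathbb B^\ell$ a *possible limit* if $\mathsf P\{p^{(t)}\to x\}>0$. For real $k$, we call $x$ a *$k$–local solution* if $f(x)<f(y)$ for all $y\ne x$ within Hamming distance $k$. For $k<1$ every point qualifies.

The function $f$ is *strictly monotone* with optimum $x^*$ if changing any bit to its value in $x^*$ strictly decreases $f$. It is *nondegenerate* if it has a unique minimum on every subcube. Linear functions with nonzero weights are strictly monotone. Strictly monotone functions and injective functions are nondegenerate.

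## III. Theoretical Analysis

Probabilities that concern one generation are conditional on the past, and a prime denotes the next value of a random quantity. Theorem 1 of [12] states that $\mathsf P\{b=y\}=w(y)\,\mathsf P\{s=y\}$, where

$$w(y)=\sum_{j=0}^{\lambda-1}\mathsf P\{f(s)>f(y)\}^j\,\mathsf P\{f(s)\ge f(y)\}^{\lambda-1-j}. \tag{2}$$

In particular,

$$\mathsf P\{f(s)\ge f(y)\}^{\lambda-1}\le w(y)\le\lambda\,\mathsf P\{f(s)\ge f(y)\}^{\lambda-1}. \tag{3}$$

Given a reference point $x\in\mathbb B^\ell$, put $q_i=|p_i-x_i|$ and $M=\max_iq_i$. Rule (1) replaces $q_i$ by $D(q_i)$ if $b_i=x_i$ and by $U(q_i)$ otherwise, where

$$D(q)=q\,(1-\alpha(q)),\qquad U(q)=q+(1-q)\,\alpha(1-q).$$

The letters $c$ and $C$ denote positive constants that may change between occurrences.

### A. Regular Rates

A rate is *regular* if there are $a_0,a_1>0$ and $r_0,r_1\ge0$ with

$$\alpha(d)\sim a_0d^{r_0},\qquad\alpha(1-d)\sim a_1d^{r_1}\qquad(d\to0).$$

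Every rate that is analytic on the closed interval $[0,1]$ is regular. Put $\rho=\max\{r_1-1,0\}$, and call $\kappa=r_0-\rho$ the *index* of $\alpha$. Constant rates have index 0.

**Lemma 1** *Fix a rate, $\ell$, $\lambda$ and $\delta,\eta>0$. From every state with $\mathsf P\{s=x\}\ge\delta$, the process reaches $\{M\le\eta\}$ with probability bounded below by a positive constant.*

**Proof:** All $q_i$ are at most $1-\delta$, and $\alpha$ is bounded away from zero on compact subsets of $(0,1)$. Hence a bounded number $n$ of consecutive winners $b=x$ suffices. These only increase $\mathsf P\{s=x\}$, so they occur with probability at least $\delta^{\lambda n}$. □

**Lemma 2** *Let $W\ge0$ be a function of $p$ that tends to infinity as $p\to x$. If there is $\varepsilon>0$ such that $\mathsf E[W']\le W$ whenever $M\le\varepsilon$, then $x$ is not a possible limit.*

**Proof:** Start at any fixed time and stop when $M>\varepsilon$. The stopped $W$ is a nonnegative supermartingale and hence almost surely bounded. Convergence to $x$ would make it unbounded for one of the countably many starting times. □

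**Theorem 1** *Let $\alpha$ be regular with index $\kappa$.*

*(a) If $\kappa<\lambda$, every $\kappa$–local solution is a possible limit.*

*(b) Every possible limit is a $k$–local solution for all $k<\kappa$. If $r_1<1$, it is also a $\kappa$–local solution.*

*(c) If $\kappa<\lambda$, $r_1=0$, $a_1<1$ and $f$ is nondegenerate, then $p^{(t)}$ converges with probability one to a point of $\mathbb B^\ell$.*

*(d) If $\kappa\ge\lambda$ and $\ell$ is large enough, the optimum of the counting–ones function $f(x)=\sum_ix_i$ is not a possible limit.*

**Proof:** (a) Let $x$ be a $\kappa$–local solution and put $\gamma=\max\{1,\lfloor\kappa\rfloor+1\}$, so that $\kappa<\gamma\le\lambda$. Every $y\ne x$ with $f(y)\le f(x)$ has distance at least $\gamma$ from $x$. A winner worse than $x$ requires that no trial vector equals $x$. Therefore

$$\mathsf P\{b\ne x\}\le\lambda2^\ell M^\gamma+(\ell M)^\lambda\le CM^\gamma .$$

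Let $\beta=\min\{1,(\gamma-\kappa)/2\}$ and $V=\sum_iq_i^\beta$, and let $M$ be small. If $b=x$, then $V$ decreases by at least $\beta\alpha(M)M^\beta\ge cM^{\beta+r_0}$. Otherwise each summand increases by at most $CM^\rho$. This is trivial for $r_1<1$, and for $r_1\ge1$ it follows from $U(q)^\beta-q^\beta\le(U(q)-q)/q$. Since $\gamma+\rho>\beta+r_0$, there is $\varepsilon>0$ with

$$\mathsf E[V']\le V-cM^{\beta+r_0}\qquad\text{for }M\le\varepsilon .$$

By Lemma 1 the process reaches $\{V\le\varepsilon^\beta/2\}$ with positive probability. By the maximal inequality it then stays in $\{M\le\varepsilon\}$ forever with probability at least $1/2$. On this event the values $M^{\beta+r_0}$ are almost surely summable over time, so $M\to0$.

(b) We prove a slightly more general claim. Let $S$ be a nonempty set of components, $m=\min_{i\in S}q_i$ and $k\ge1$. Suppose that near $x$

$$\mathsf P\{b_i\ne x_i\text{ for all }i\in S\}\ge cm^k, \tag{4}$$

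and that either $k<\kappa$, or $k=\kappa$ and $r_1<1$. Then $x$ is not a possible limit.

Here $r_0\ge1$. For small $\varepsilon$ and $m\le q\le\varepsilon$ we have

$$D(q)\ge q-2a_0q^{1+r_0}\ge m-2a_0m^{1+r_0},\qquad U(q)\ge m+\tfrac12a_1m^{r_1}.$$

Thus $W=-\ln m$ satisfies

$$\mathsf E[W']-W\le4a_0m^{r_0}-cm^k\ln\big(1+\tfrac12a_1m^{r_1-1}\big).$$

The logarithm is at least $cm^\rho$, and for $r_1<1$ it tends to infinity as $m\to0$. So the right side is negative for small $m$, and Lemma 2 proves the claim.

Now let $y\neq x$ satisfy $f(y)\le f(x)$, and let $S$ be the set of the $k$ positions where $x$ and $y$ differ. For $M\le1/2$, inequality (3) gives $\mathsf P\{b=y\}\ge\mathsf P\{s=y\}\mathsf P\{s=x\}^{\lambda-1}\ge2^{-\lambda\ell}m^k$. This is (4), and (b) follows.

(c) For small $q$ we have $c\le U(q)\le1-c$ and $q^{\lambda-\kappa}-D(q)^{\lambda-\kappa}\ge cq^\lambda$. Telescoping gives $\sum_{t\ge0}D^t(q)^\lambda\le Cq^{\lambda-\kappa}$ for the iterates of $D$.

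Start with $M\le\eta$ near an arbitrary $x$. Until the first winner different from $x$ appears, the $q_i$ follow these iterates. The probability that such a winner appears and is worse than $x$ is therefore at most

$$\sum_{t\ge0}\Big(\sum_iD^t(q_i)\Big)^\lambda\le C\ell^\lambda\eta^{\lambda-\kappa}.$$

Fix $\eta$ so small that this is at most $1/2$. With probability at least $1/2$, either $b=x$ forever and $p^{(t)}\to x$, or the first winner $y\ne x$ satisfies $f(y)\le f(x)$.

In the second case the unique minimum $z$ of the subcube spanned by $x$ and $y$ satisfies $f(z)<f(x)$. After the update, $\mathsf P\{s=z\}$ is bounded below by a constant, because $c\le U\le1-c$. By Lemma 1 the process then comes within $\eta$ of $z$ with probability bounded below.

Induction on the value $f(x)$ shows that the probability of converging to a point of $\mathbb B^\ell$ is bounded below on the $\eta$–neighbourhood of every $x$. In any state some $x$ has $\mathsf P\{s=x\}\ge2^{-\ell}$, so by Lemma 1 this probability is bounded below on all states. Lévy's zero–one law shows that it equals one.

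(d) We always have $\mathsf P\{b_1\ne x_1\}\ge q_1^\lambda$. So the claim in (b) settles all cases except $\kappa=\lambda$ with $r_1\ge1$. In that case $r_0=\lambda+r_1-1$, and for small $q$

$$D(q)^{-r_1}-q^{-r_1}\le Cq^{\lambda-1},\qquad U(q)^{-r_1}-q^{-r_1}\le-c/q,$$

with constants that depend only on $\alpha$. Let $x=0$ and $Q=\sum_iq_i$, and let $e_i$ be the $i$th unit vector. For small $Q$, inequality (3) gives $\mathsf P\{b_i=1\}\ge\mathsf P\{s=e_i\}\mathsf P\{s\ne0\}^{\lambda-1}\ge q_iQ^{\lambda-1}/2$. Hence $W=\sum_iq_i^{-r_1}$ satisfies

$$\mathsf E[W']-W\le(C-c\ell/2)\,Q^{\lambda-1}.$$

For $\ell\ge2C/c$, Lemma 2 applies. □

**Corollary 1** *Let $\alpha(d)=ad^k$ with $0<a<1$ and $k\in\{0,\dots,\lambda-1\}$. On every nondegenerate function, $p^{(t)}$ converges with probability one to a $k$–local solution, and every $k$–local solution is a possible limit. No regular rate converges with probability one to a $\lambda$–local solution on all nondegenerate functions in all dimensions.*

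**Proof:** The first assertion follows from (a)–(c). For the second, (d) excludes $\kappa\ge\lambda$. If $\kappa<\lambda$, take counting–ones on $\lambda$ bits and change its value at $(1,\dots,1)$ to $-1$. This function is nondegenerate. The origin is a possible limit by (a), but it is not a $\lambda$–local solution. □

### B. A Globally Convergent Rate

**Theorem 2** *There is a real analytic function $\alpha:(0,1)\to(0,1)$ with the following property. For every $\ell\ge1$, every $\lambda\ge2$ and every $f:\mathbb B^\ell\to\mathbb R$ with a unique global minimum $x^*$, the process (1) started at $(1/2,\dots,1/2)$ converges to $x^*$ with probability one.*

We first explain the idea. Suppose that all $q_i$ are of order $u$. Say that component $i$ has a *hit* if $b_i\ne x_i$, and a *miss* otherwise. A better point at distance $k$ wins with probability of order $u^k$. But each component has hits with probability at least of order $u^\lambda$ even if $x=x^*$. For $k>\lambda$, these uninformative hits are far more frequent than the informative ones.

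The information lies in coincidences. If $x=x^*$, then $k$ *simultaneous* hits have probability only $O(u^{k+1})$. The components must therefore count how many of them were hit together. They can do this through selection: a component that deviates more often spoils competing trial vectors, and so raises the hit rate of a component whose own deviation costs less.

We describe the construction as a protocol and then encode it in $\alpha$. Storing a protocol's state in the available memory is familiar from black–box complexity [5]. Stages of increasingly reliable tests are used for learning in games in [8].

In a *protocol*, every component has at each time $t\ge1$ a *side* $x_i\in\mathbb B$ and a *level* $v\le1/8$. Their meaning is that $v<|p_i-x_i|<2v$. In generation 0 each component takes the side $b_i$ and the level $1/8$. Afterwards, hits refer to the current side, and the following moves are allowed:

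- After a hit or a miss, keep side and level.
- After a hit, rise to a level at least twice as large.
- After a miss, descend to a level at most half as large.
- After a hit, change side and take any level.

The move is a function of the component's own sequence of hits and misses, and this function is the same for all components. The length of the sequence provides a common clock.

**Lemma 3** *If the largest level that a protocol can use at time $t$ tends to zero, then the protocol is realized by (1) with a real analytic rate.*

**Proof:** Let $h$ be a finite sequence of bits observed by one component, and let $\bar h$ be its complement. It determines a side $x(h)$ and a level $v(h)$, while $\bar h$ has the opposite side and the same level. We choose distinct numbers $P(h)\in(0,1)$ with $P(\emptyset)=1/2$ and

$$P(\bar h)=1-P(h),\qquad P(h0)<P(h)<P(h1),$$

such that $v(h)<|P(h)-x(h)|<2v(h)$ for $h\ne\emptyset$. This is possible by induction on the length of $h$, one complementary pair at a time. Each allowed move leaves a nonempty open interval for the new value, and only finitely many values must be avoided.

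The set $Z$ of these values has no accumulation point in $(0,1)$, because the levels tend to zero. On $Z$ define $\alpha(P(h))=1-P(h0)/P(h)$, which lies in $(0,1)$. If $b_i=0$, rule (1) maps $P(h)$ to $P(h0)$. If $b_i=1$, the error is $P(\bar h)$, and the new value is $1-P(\bar h0)=P(h1)$.

A holomorphic function on an open set can take arbitrary prescribed values on a subset without accumulation points in that open set [20, Theorem 15.13]. Choose $g$ holomorphic on $\{0<\operatorname{Re}z<1\}$ with $g=\ln(\alpha/(1-\alpha))$ on $Z$. Then $1/(1+e^{-\operatorname{Re}g})$ extends $\alpha$ to $(0,1)$ as required. □

Our protocol runs through stages $n=2,3,\dots$. Stage $n$ uses the levels

$$v_1=\frac1{8n^2},\qquad v_{j+1}=v_j^{\,n+1}\quad(1\le j<n),$$

and the numbers $\gamma=(v_n^n/4)^n$, $R=\lceil n/\gamma\rceil$ and $A=4n^24^n$. With $u_1=1/8$, choose its *ground level* $u=u_n>0$ such that

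$$u\le\tfrac12\min\{v_n,u_{n-1}\},\qquad 3n^2ARu/\gamma\le2^{-n}. \tag{5}$$

Finally put $N_k=\lceil2n/(\gamma u^k)\rceil\le3n/(\gamma u^k)$, and choose an integer $L$ with

$$\exp(-Lv_n^{2n+2}/8)\le u^{n+1}. \tag{6}$$

The stage is built from the following parts. A component keeps its side and level unless stated otherwise.

A *lowering* of some components takes $L$ generations. Each of them descends to level $u$ at its first miss. If it has $L$ hits instead, it changes side in the last generation and takes level $u$ there. We call this an *accident*.

An *experiment of order $k$* starts with all unmarked components at level $u$ and has three steps.

1. In one generation, every unmarked component with a hit becomes a *candidate* and rises to $v_k$.
2. For $j=k-1,\dots,1$, there is one generation in which every candidate with a hit ceases to be a candidate, becomes a *helper* and rises to $v_j$. This is followed by *test $j$*, which lasts $L$ generations. A candidate passes if it has at least $Lv_kv_j^n$ hits during the test.
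3. Remaining candidates that have passed all $k-1$ tests become *marked* and stay at level $v_k$. The other candidates and all helpers are lowered. The roles of candidate and helper then expire.

A *round* consists of $N_k$ experiments of order $k$ for $k=n,n-1,\dots,1$, in this order. Then comes one *decision* generation, in which every marked component with a hit changes side. Finally the marked components are lowered and their marks are erased.

Stage $n$ consists of a lowering of all components, followed by $R$ rounds. All durations are deterministic, all moves are allowed, and the levels tend to zero. Let $\alpha$ be the rate supplied by Lemma 3. It does not depend on $\ell$, $\lambda$ or $f$.

From now on let $n\ge\max\{\ell,\lambda\}$, and let $x$ be the current vector of sides. We use two estimates repeatedly.

First, all levels in stage $n$ are at most $1/(4n)$, so a hit has probability at most $\lambda q_i\le1/2$. A lowering therefore contains an accident with probability at most $n2^{-L}\le nu^{n+1}$.

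Second, let $\pi=v_kv_j^n$. If a candidate's hit probability is at most $\pi/2$ throughout test $j$, it passes with probability at most $u^{n+1}$. If it is at least $2\pi$ throughout, it fails with probability at most $u^{n+1}$. Both statements follow from (6) and the Azuma–Hoeffding bound $\exp(-L\pi^2/8)$.

**Lemma 4** *In a round that starts with $x=x^*$, the probability that any side changes is at most $3n^2Au/\gamma$.*

**Proof:** A change of side requires a mark or an accident. Consider an experiment of order $k$ before either has occurred in this round. For $y\ne x^*$, inequality (3) gives

$$w(y)\le\lambda\,\mathsf P\{s\ne x^*\}. \tag{7}$$

So step 1 produces at least $k$ candidates with probability at most

$$n\cdot2nu\cdot2^n(2u)^k\le2n^24^nu^{k+1}.$$

Suppose that fewer than $k$ candidates are produced and one of them is eventually marked. Then there are at most $k-2$ helpers, so that candidate passes some test $j$ in which no helper has level $v_j$. Whether this is so is known when the test starts. In such a test all levels are at most $v_{j+1}$. By (7) the candidate's hit probability is at most

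$$2v_k\cdot n\cdot2nv_{j+1}=4n^2v_j\cdot v_kv_j^n\le\tfrac12v_kv_j^n .$$

A union bound over components and tests bounds the probability of this case by $n^2u^{n+1}$.

Including accidents, the experiment produces a mark or an accident with probability at most $Au^{k+1}$. Summing over the experiments gives $\sum_kN_kAu^{k+1}\le3n^2Au/\gamma$. If nothing is marked, neither the decision nor the final lowering changes a side. □

**Lemma 5** *Whatever the past, a round ends with $x=x^*$ with probability at least $\gamma$.*

**Proof:** Call component $i$ *wrong* if $x_i\ne x_i^*$, and let $x^i$ denote $x$ with bit $i$ flipped. Within a round all $q_i$ are below $1/(4n^2)$. Hence (3) gives

$$\mathsf P\{b=x^*\}\ge\tfrac12\prod_{i\text{ wrong}}q_i, \tag{8}$$

$$\mathsf P\{b=x^i\}\ge\tfrac12q_iq_h^{\,n-1}\quad\text{if }f(x^i)\le f(x^h), \tag{9}$$

where $h=i$ is allowed.

Consider an experiment of order $k$ that starts with exactly $k$ unmarked wrong components. Among these, let $i$ minimize $f(x^i)$, and call the others $h_1,\dots,h_{k-1}$. We follow one way in which $i$ becomes marked.

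- In step 1 the winner is $x^*$. Marked components have level at least $v_n$, so by (8) this has probability at least $u^kv_n^n/2$. The candidates are then exactly the $k$ unmarked wrong components.
- In the generation before test $j$, the winner is $x^{h_j}$. By (9) this has conditional probability at least $v_n^n/2$. It makes $h_j$, and no other component, a helper at level $v_j$.
- Component $i$ passes test $j$. By (9) its hit probability is at least $v_kv_j^{n-1}/2\ge2v_kv_j^n$, so it passes with conditional probability at least $1/2$.

Thus the experiment marks a wrong component with probability at least $\gamma u^k$.

The experiments of a round contain an accident with probability at most $\sum_kN_k\,nu^{n+1}\le3n^3u/\gamma\le1/4$. Without accidents the sides are constant until the decision, and the number of unmarked wrong components cannot increase. Initially it is at most $n$. If it is at most $k$ before the experiments of order $k$, it is at most $k-1$ after them, unless all of them start with exactly $k$ and mark no wrong component. This exception has probability at most $(1-\gamma u^k)^{N_k}\le e^{-2n}$.

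Consequently, with probability at least $1-1/4-ne^{-2n}\ge1/2$, every wrong component is marked when the decision is reached. By (8) the winner of that generation is then $x^*$ with probability at least $v_n^n/2$, in which case exactly the wrong components change side. The final lowering is free of accidents with probability at least $1/2$. The product of these bounds is $v_n^n/8\ge\gamma$. □

**Proof of Theorem 2:** Consider three events in stage $n$.

1. The opening lowering contains an accident. This has probability at most $nu^{n+1}\le2^{-n}$.
2. A side changes in some round that starts with $x=x^*$. By Lemma 4 and (5), this has probability at most $2^{-n}$.
3. No round ends with $x=x^*$. By Lemma 5, this has probability at most $(1-\gamma)^R\le e^{-n}$.

By the Borel–Cantelli lemma, almost surely none of them occurs from some stage on. The side vector reaches $x^*$ in that stage and never changes again. Since the levels tend to zero, $p^{(t)}\to x^*$. □

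### C. The Speed of the Logistic Rate

Fix $a>0$, let $\sigma(z)=1/(1+e^{-az})$, and consider

$$p_i=\sigma(\theta_i),\qquad\theta_i'=\theta_i+b_i-p_i,\qquad\theta_i^{(0)}=0. \tag{10}$$

This is a gradient step on the log–likelihood of the winner; compare [2]. It is rule (1) with

$$\alpha(d)=\frac{(1-d)(1-e^{-ad})}{1-d+de^{-ad}},$$

a regular rate with $r_0=r_1=1$. Let $T$ be the first generation in which $x^*$ is sampled. Let $\chi$ be the positive root of $\chi=\lambda(1-e^{-\chi})$, so that $\chi\approx1.594$ for $\lambda=2$.

**Theorem 3** *Fix $a>0$ and $\lambda\ge2$. On every strictly monotone function, rule (10) converges to the optimum with probability one. For every $\delta>0$,*

$$\mathsf P\{\ell^{1+a/\chi-\delta}\le T\le\ell^{1+a/\chi+\delta}\}\to1\qquad(\ell\to\infty),$$

*uniformly over all strictly monotone functions on $\mathbb B^\ell$.*

By symmetry we may take $x^*=(1,\dots,1)$. Put $\pi_i=\mathsf P\{b_i=1\}$, and let $\nu$ be the probability that the $\lambda$ trial vectors are not all equal. The next lemma quantifies the inequality $\pi_i>p_i$ of [12].

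**Lemma 6** *For strictly monotone $f$,*

$$\pi_i-p_i\ge(1-\nu)\big(1-p_i-(1-p_i)^\lambda\big),\qquad\sum_i(\pi_i-p_i)\ge\frac{\nu^2}{256\lambda^3}.$$

**Proof:** Condition on all trial bits outside position $i$. Choose a trial vector that would be best if bit $i$ were set to 1 in all of them. If its bit $i$ is in fact 1, then $b_i=1$. So the conditional probability of $b_i=1$ is at least $p_i$. With probability at least $1-\nu$ the trial vectors agree outside position $i$, and then it equals $1-(1-p_i)^\lambda$. This proves the first inequality.

Let $\Delta_iw$ be the increase of $w$ when bit $i$ changes from 0 to 1. By (2) it lies in $[0,\lambda]$, and $\pi_i-p_i=p_i(1-p_i)\mathsf E[\Delta_iw]$. The Efron–Stein inequality gives

$$\operatorname{Var}w(s)\le\sum_ip_i(1-p_i)\,\mathsf E[(\Delta_iw)^2]\le\lambda\sum_i(\pi_i-p_i).$$

Let $m$ be a median of $f(s)$, and let $B$ be $\{f>m\}$ or $\{f\ge m\}$. If $G=\mathsf P\{s\in B\}$, then $\mathsf P\{b\in B\}=G^\lambda$. By the Cauchy–Schwarz inequality, $\sqrt{\operatorname{Var}w}\ge G-G^\lambda\ge G(1-G)$. Taking the better of the two sets, we obtain

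$$\sqrt{\operatorname{Var}w}\ge\tfrac14\mathsf P\{f(s)\ne m\}\ge\tfrac18\mathsf P\{f(s)\ne f(\tilde s)\}$$

for an independent copy $\tilde s$ of $s$. Exchanging the first bit in which $s$ and $\tilde s$ differ preserves their joint distribution and changes $f(s)-f(\tilde s)$. So the last probability is at least $\mathsf P\{s\ne\tilde s\}/2\ge\nu/(2\lambda)$. □

**Proof of Theorem 3:** Constants here do not depend on $\ell$ or $f$. Write $\tau(z)=\sigma(-|z|)$. When $|\theta_i|\ge z\ge1$, one step increases $|\theta_i|$ by at most $\tau(z)$. Therefore

$$|\theta_i^{(t)}|\le3+(\ln t)/a\qquad(t\ge1). \tag{11}$$

*Upper bound and convergence.* Let $n\ge\ell$ be a large auxiliary parameter; $o(1)$ refers to $n\to\infty$. Fix $\xi\in(0,\chi)$ with $a/\xi<a/\chi+\delta/2$. Note that $\xi<\lambda(1-e^{-\xi})$. Consider

$$G_i=\mathsf E[e^{-\xi(b_i-p_i)}]=e^{\xi p_i}\big(1-\pi_i(1-e^{-\xi})\big).$$

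Since $\pi_i\ge p_i$, we always have $G_i\le1+C\tau(\theta_i)$.

Call a generation *quiet* if $\nu\le\varepsilon$, and *loud* otherwise. In a quiet generation Lemma 6 gives, with $\tau=\tau(\theta_i)$,

$$G_i\le\begin{cases}1-\tau\,[(\lambda-\varepsilon(\lambda-1))(1-e^{-\xi})-\xi]+O(\tau^2),&\theta_i<0,\\1-\tau\,[\xi-\varepsilon(e^\xi-1)]+O(\tau^2),&\theta_i>0.\end{cases}$$

Fix $\varepsilon\in(0,1)$ so that both brackets are positive. Then $G_i\le1-c\tau$ for small $\tau$.

Put $N=n\ln^2n$ and $u=(\ln N)/a$, and define

$$V(z)=\begin{cases}e^{-\xi(z-u)},&z\ge u,\\1+\xi(u-z),&|z|\le u,\\2\xi u+e^{-\xi(z+u)},&z\le-u.\end{cases}$$

Let $K=-dV/dz>0$. Then $cV/\ln n\le K\le\xi V$, and $\ln K$ is $\xi$–Lipschitz. Hence $V(z+h)-V(z)\le K(z)(e^{-\xi h}-1)/\xi$ for all real $h$.

If $|\theta_i|>u-1$, then $\tau\le e^a/N$, and we apply this inequality with the bounds on $G_i$. If $|\theta_i|\le u-1$, the expected change of $V(\theta_i)$ is exactly $-\xi(\pi_i-p_i)$, and we apply Lemma 6. In both cases

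$$\mathsf E[V(\theta_i')]-V(\theta_i)\le\begin{cases}C_0V(\theta_i)/N&\text{if loud},\\-c\,\tau(\theta_i)V(\theta_i)/\ln n&\text{if quiet},\end{cases} \tag{12}$$

for a constant $C_0$.

Let $t_1=\lceil n^{1+a/\xi+\delta/2}\rceil$, and let $J_t$ count the loud generations before $t$. Lemma 6 and (11) give

$$c\,\mathsf E[J_{t_1}]\le\mathsf E\Big[\sum_i\theta_i^{(t_1)}\Big]\le Cn\ln n .$$

So $J_{t_1}\le N$ with probability $1-o(1)$. Put $W_t=\sum_iV(\theta_i^{(t)})$, so that $W_0\le Cn\ln n$. By (12), $W_te^{-C_0J_t/N}$ is a supermartingale. Hence, with probability $1-o(1)$, we also have $W_t\le N$ for all $t\le t_1$.

Suppose that $1/\ln^2n\le W\le N$, and put $\hat u=u+\ln(2N)/\xi$. No $\theta_i$ is below $-\hat u$, and those above $\hat u$ contribute at most $n/(2N)\le W/2$ to $W$. By (12), a quiet generation therefore satisfies $\mathsf E[W']\le e^{-\eta}W$, where

$$\eta=c\,\tau(\hat u)/\ln n=n^{-1-a/\xi-o(1)}.$$

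Thus $W_t\exp(\eta(t-J_t)-C_0J_t/N)$ is a supermartingale until $W$ leaves $[1/\ln^2n,N]$. For large $n$ we have $\eta(t_1-N)\ge n^{\delta/4}$. Markov's inequality now shows that, with probability $1-o(1)$, $W$ falls below $1/\ln^2n$ by time $t_1$.

While $W\le1$, all $\theta_i$ are at least $u$, so $\mathsf P\{s\ne x^*\}\le n/N$ and every generation is quiet. It follows that $T\le t_1$ with probability $1-o(1)$. By the maximal inequality, $W$ also stays below 1 forever with probability $1-o(1)$. On that event (12) makes $\tau(\theta_i)V(\theta_i)$ almost surely summable over time, which forces $\theta_i\to\infty$.

Taking $n=\ell$ gives the upper bound. Fixing $\ell$ and letting $n\to\infty$ gives convergence with probability one.

*Lower bound.* Now fix $\xi>\chi$ and a small $\zeta>0$. In the *neutral* process, $b$ is replaced by a single trial vector. Since $w\le\lambda$, an event determined by the first $t$ winners is at most $\lambda^t$ times as likely in the true process as in the neutral one.

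The neutral $\theta_i$ are independent, identically distributed, symmetric martingales, and

$$\mathsf E[(\theta_i^{(t)})^2]=\sum_{j<t}\mathsf E[p_i^{(j)}(1-p_i^{(j)})].$$

By (11) there is a deterministic time $t_0\le\ell^{1-\zeta}$ at which $\mathsf E[p_i(1-p_i)]\le C\ell^{\zeta-1}\ln^2\ell$. Put $u_0=(1-2\zeta)(\ln\ell)/a$. Markov's inequality and symmetry give $\mathsf P\{\theta_i^{(t_0)}<-u_0\}\to1/2$. Moreover, each neutral winner is uniformly distributed on $\mathbb B^\ell$.

So, except with neutral probability $e^{-c\ell}$, no winner before $t_0$ equals $x^*$ and at least $\ell/4$ components are below $-u_0$ at time $t_0$. Since $\lambda^{t_0}=e^{o(\ell)}$, the same holds in the true process with probability $1-o(1)$.

From time $t_0$ on, generate the trial bits by comparing independent uniform variables with $p_i$. For each component below $-u_0$, start a chain at $z_i=-u_0$ with

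$$z_i'=z_i+B_i-\sigma(z_i),$$

where $B_i$ indicates that one of the $\lambda$ uniform variables of position $i$ is below $\sigma(z_i)$. These chains are independent. For large $\ell$, the map $z-\sigma(z)$ is increasing for $z\le1-u_0$. Also $\theta_i\le z_i$ implies $b_i\le B_i$. Hence $\theta_i\le z_i$ until $z_i$ first exceeds $1-u_0$.

In this region $e^{-\xi(z_i+u_0)}$ is a submartingale, because $e^{\xi p}(1-\lambda p(1-e^{-\xi}))\ge1$ for small $p$. Let $h=(1-\zeta)(\ln\ell)/\xi$. The chain almost surely leaves $[-u_0-h,\,1-u_0]$. If $P$ is the probability that it leaves at the lower end, optional stopping gives

$$1\le Pe^{\xi(h+1)}+e^{-\xi},\qquad\text{so}\qquad P\ge c\,\ell^{\zeta-1}.$$

With probability $1-o(1)$, at least $\ell^{\zeta/2}$ chains therefore leave at the lower end. Below $2-u_0-h$, a downward step has size at most $e^{-a(u_0+h-2)}$. Each of these chains thus needs at least $t_2=e^{a(u_0+h-2)}$ steps to leave. During that time its component has $p_i\le1/2$.

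The probability of sampling $x^*$ within $t_2$ generations, at a time when at least $\ell^{\zeta/2}$ components have $p_i\le1/2$, is at most $\lambda\lceil t_2\rceil2^{-\ell^{\zeta/2}}=o(1)$. Hence

$$T\ge c\,\ell^{1-2\zeta+(1-\zeta)a/\xi}$$

with probability $1-o(1)$. Choosing $\xi$ close to $\chi$ and $\zeta$ close to zero completes the proof. □

We close with the nonlinear example $f(x)=3x_1+2x_2-4x_1x_2$ of [12], whose global solution is $00$ and whose other local solution is $11$. With a constant rate, all four points are possible limits. With $\alpha(d)=d/2$, exactly $00$ and $11$ are. With $\alpha(d)=d^2/2$ and $\lambda\ge3$, the process converges to $00$ with probability one. The rate of Theorem 2 does so already for $\lambda=2$.

## IV. Conclusions

All three kinds of behaviour considered by Höhfeld and Rudolph occur within rule (1). Constant rates admit every limit. On nondegenerate functions, the rate $ad^k$ admits exactly the $k$–local solutions for $k<\lambda$, and no regular rate guarantees radius $\lambda$ in all dimensions. Nevertheless, each component's own bit of the better of two samples carries enough information to reach a unique global solution with probability one.

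The rate that achieves this stores a history in the digits of $p_i$ and depends on the common initial value. It shows what is possible and is not meant for practical use. It remains open whether global convergence can be achieved when the update must be increasing in $p_i$, or when the objective has several global minima.
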